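\documentclass[11pt]{article}
\usepackage{natbib,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\HS}{\mathrm{HS}}
\begin{document}

\title{A Short Proof of Estimation and Selection Consistency for Multiple Functional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
A linear model with several functional predictors can be fitted by regressing on their leading principal component scores under a group SCAD penalty. A theorem of Lian states that this estimator is consistent and discards the irrelevant predictors. We give a simpler, self-contained proof under the same conditions. It needs one lemma on projections and no estimates for individual eigenfunctions or scores. Both conclusions come from a single inequality. Its main consequence is that the relevant predictors use up almost all of the penalty that a minimizer can afford.\\
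\textit{Keywords:} Functional linear model, global minimizer, group SCAD, spectral projection, variable selection.

\section{Introduction}
When several curves are recorded for each subject, one wants to know which of them affect a scalar response, and how. The basic model for this question is
\begin{equation}\label{eqn:model}
Y_i=a_0+\sum_{j=1}^p\int_0^1\beta_j(t)X_{ij}(t)\,dt+\epsilon_i,\qquad 1\le i\le n,
\end{equation}
where $p$ is fixed and some of the functions $\beta_j$ may vanish. \cite{lian11} fitted it by combining principal component regression \citep{cardot99,hall07} with the group version of the smoothly clipped absolute deviation (SCAD) penalty \citep{fan01,wang07}. His Theorem 1 establishes consistency in estimation and in selection. Later work added many scalar covariates \citep{kong16}, used a robust loss \citep{huang16}, or studied a group Lasso on the product Hilbert space \citep{roche19}. Those papers treat other models or estimators, and we know of no earlier simplification of Lian's proof.

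That proof regards the estimated scores as noisy versions of the true ones. It starts from a perturbation bound of \cite{hall07} for individual eigenfunctions, and three lemmas carry this bound through the scores, their Gram matrix and a four-term decomposition of the residual. Consistency is then sharpened to a second, faster rate. The faster rate places the irrelevant coefficients in the linear part of the penalty and controls a further residual, from which selection follows.

Two changes remove most of these steps. First, the estimator depends on the empirical eigenfunctions only through their span. We compare it with the projection of the true coefficient on that same span, so there is no error in the scores to track. Second, selection needs no faster rate. Once the estimator is consistent, each relevant predictor pays the maximal penalty. What remains of the criterion is so small that it bounds both the residual and the irrelevant coefficients directly.

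Several ingredients are known. From \cite{lian11} we keep the projection of the response on the fitted space and the cancellation of the penalties of the relevant predictors. Our deduction of consistency from the boundedness of SCAD is that of \citet[Theorem 1]{huangxie07} for scalar covariates, and the closing derivative argument goes back to \cite{fan01}. The bound on projections is a form of the theorem of \cite{davis70}, and we include its short variational proof, which is due to \citet[Lemma 4.2 and Corollary 4.1]{vu13}; see \cite{reiss20} for Hilbert spaces. Global minimizers with scalar covariates are also studied by \cite{kim08} and \cite{zhang12}. Our contribution is the shorter route to Lian's theorem. No result of these papers is assumed.

Section 2.1 writes the estimator without coordinates, and Section 2.2 states the conditions and the theorem. Section 3 notes some by-products. The proof is in the Appendix.

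\section{Methodology and Theoretical Properties}
\subsection{The Estimator without Coordinates}
We view $X_i=(X_{i1},\ldots,X_{ip})$ and $\beta=(\beta_1,\ldots,\beta_p)$ as elements of $H=(L^2[0,1])^p$, with inner product $\langle f,g\rangle=\sum_j\int f_jg_j$. The $X_i$ are i.i.d. The errors are i.i.d., independent of the $X_i$, with variance $\sigma^2$ and with their mean absorbed in $a_0$. We write $\|\cdot\|$ for the norm of a vector and for the operator norm, and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm.

Let $\Gamma$ be the covariance operator of $X_i$ and let $\hat\Gamma=n^{-1}\sum_i(X_i-\bar X)\otimes(X_i-\bar X)$. Their diagonal blocks $\Gamma_j$ and $\hat\Gamma_j$ have eigenvalues $\lambda_{j1}>\lambda_{j2}>\cdots>0$ and $\hat\lambda_{j1}\ge\hat\lambda_{j2}\ge\cdots\ge0$, with orthonormal bases of eigenfunctions $\{\phi_{jk}\}$ and $\{\hat\phi_{jk}\}$. Put $\hat\xi_{ijk}=\int(X_{ij}-\bar X_j)\hat\phi_{jk}$. Given $K=K_n$ and $\lambda=\lambda_n>0$, the estimator is $\hat\beta_j=\sum_{k\le K}\hat u_{jk}\hat\phi_{jk}$, where $\hat u$ is any global minimizer of
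\[
J(u)=\sum_{i=1}^n\Big(Y_i-\bar Y-\sum_{j=1}^p\sum_{k=1}^K\hat\xi_{ijk}u_{jk}\Big)^2+n\sum_{j=1}^pp_\lambda(\|u_j\|),\qquad u_j\in\mathbb R^K.
\]
Here $p_\lambda(\theta)=\int_0^\theta\min\{\lambda,(a\lambda-t)_+/(a-1)\}\,dt$ is the SCAD penalty, with $a=3.7$. We use only that it is continuous and nondecreasing and that, with $M=(a+1)/2$,
\begin{equation}\label{eqn:scad}
p_\lambda(\theta)=\lambda\theta\quad(0\le\theta\le\lambda),\qquad p_\lambda(\theta)=M\lambda^2\quad(\theta\ge a\lambda).
\end{equation}

Let $P_j$ and $\hat P_j$ be the orthogonal projections on the spans of the first $K$ eigenfunctions of $\Gamma_j$ and $\hat\Gamma_j$. Applied componentwise, they define projections $P$ and $\hat P$ on $H$. Let $\hat V$ be the range of $\hat P$. Define $T:H\to\mathbb R^n$ and $y\in\mathbb R^n$ by
\[
(Tf)_i=n^{-1/2}\langle X_i-\bar X,f\rangle,\qquad y_i=n^{-1/2}(Y_i-\bar Y),
\]
so that $\|Tf\|^2=\langle\hat\Gamma f,f\rangle$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ on $T\hat V$, and put $z=\Pi y$. If $f_j=\sum_{k\le K}u_{jk}\hat\phi_{jk}$, then $J(u)/n=\|y-z\|^2+Q(f)$ by Pythagoras' theorem, where
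\[
Q(f)=\|z-Tf\|^2+\sum_{j=1}^pp_\lambda(\|f_j\|).
\]
Thus $\hat\beta$ is any minimizer of $Q$ over $\hat V$.

\subsection{Consistency Properties}
Number the predictors so that $\beta_j\ne0$ exactly when $j\le s$, and write $\beta_j=\sum_kb_{jk}\phi_{jk}$. Let $\Lambda$ be the covariance matrix of the $pK$ variables $\int X_{ij}\phi_{jk}$, $j\le p$, $k\le K$, and let $\rho$ be its smallest eigenvalue. Since $\Lambda$ represents the quadratic form of $\Gamma$ on the range of $P$, we have $\rho\le\|\Gamma\|$ and
\begin{equation}\label{eqn:rho}
\langle\Gamma Pf,Pf\rangle\ge\rho\|Pf\|^2,\qquad f\in H.
\end{equation}
The conditions of \cite{lian11} are the following, for all $j,k$ and some constants $c,C>0$.
\begin{enumerate}
\item[(c1)] $\int EX_{ij}^4<\infty$ and $E\epsilon_i^4<\infty$.
\item[(c2)] $\lambda_{jk}-\lambda_{j,k+1}\ge C^{-1}k^{-\alpha-1}$ and $|b_{jk}|\le Ck^{-\nu}$, where $\alpha>1$ and $\nu>\alpha+1/2$.
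\item[(c3)] $K^{5\alpha+3}=o(n)$ and $n=O(K^{3\alpha+2\nu+2})$.
\item[(c4)] $\lambda=o(K^{-\alpha})$ and $K^{3\alpha+3}/n=o(\lambda^2)$.
\item[(c5)] $\rho\ge cK^{-\alpha}$ for large $n$.
\end{enumerate}
Lian denotes the exponent $\nu$ by $\beta$. He leaves the absolute value in (c2) implicit, the signs of the $\phi_{jk}$ being arbitrary.

\begin{remark}
Let $\gamma=\min_j(\lambda_{jK}-\lambda_{j,K+1})$. Conditions (c2)--(c5) enter the proof only through
\begin{equation}\label{eqn:rates}
\frac1{\gamma\sqrt n}+\sqrt{\frac Kn}+\|\beta-P\beta\|=o(\lambda),\qquad\lambda=o(\rho).
\end{equation}
To verify the first relation, note that by (c2) the squares of its three terms are $O(K^{2\alpha+2}/n)$, $K/n$ and $O(K^{1-2\nu})$. Each is $O(K^{3\alpha+3}/n)$, the last one by (c3), and hence $o(\lambda^2)$ by (c4). The second relation follows from (c4) and (c5). Since $\rho$ is bounded, it implies $\lambda\to0$ and $\lambda/\sqrt\rho\to0$.
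\end{remark}

\begin{theorem}[Lian]\label{thm:main}
Under (c1)--(c5), the following hold as $n\to\infty$.

(a) $\|\hat\beta_j-\beta_j\|\to0$ in probability for every $j\le p$.

(b) The probability that $\hat\beta_j=0$ for all $j>s$ tends to one.
\end{theorem}
The proof also shows that a minimizer exists with probability tending to one, and its bounds hold for all minimizers at once.

\textbf{An illustration.} The proof of Lemma 3 in \cite{lian11} uses the upper bound $\lambda_{jk}=O(k^{-\alpha})$. This bound is natural, but it does not follow from (c1)--(c5). Take Gaussian errors and independent Gaussian predictors with $\lambda_{jk}=k^{-2}$, and let $s=1$, $b_{1k}=k^{-4}$, $K=\lceil n^{1/19}\rceil$ and $\lambda=K^{-13/4}$. The conditions hold with $\alpha=3$ and $\nu=4$. Any admissible pair of exponents has $\nu\le4$ by (c2), and then $\alpha\ge3$ by (c3), so the upper bound fails for all of them. The argument below does not use this bound, and so covers the conditions as they are stated.

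\section{Concluding Remarks}
The proof uses only $E\|X_i\|^4<\infty$, $\sigma^2<\infty$ and (\ref{eqn:rates}). In particular, the errors need no fourth moment, and only the eigenvalue gap at the truncation point matters. Any continuous nondecreasing penalty satisfying (\ref{eqn:scad}) for some constants $a$ and $M$ can replace SCAD. An example is the capped penalty $\lambda\min(\theta,a\lambda)$.

One also obtains an oracle identity of the kind proved by \cite{kim08} for scalar covariates. With probability tending to one, $\hat\beta$ lies in $\{f\in\hat V:f_j=0\mbox{ for }j>s\}$. On this subspace the penalty is constant near $\hat\beta$, and $\|z-Tf\|^2$ is strictly convex by (\ref{eqn:lower}) below. Hence $\hat\beta$ is unique and equals the unpenalized principal component estimator based on the relevant predictors alone.

Like the original theorem, these statements concern global minimizers and deterministic tuning sequences. Local minimizers and data-driven choices of $K$ and $\lambda$ would need a separate analysis.

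\section*{Appendix}
We first compare the empirical operators with their population versions.

\begin{lemma}\label{lem:1}
Both $\Delta=\|\hat\Gamma-\Gamma\|_{\HS}$ and $\delta=\|\hat P-P\|$ are $o_p(\lambda)$.
\end{lemma}
\textit{Proof.} Let $W_i=X_i-EX_i$, so that $E\|W_i\|^4<\infty$ by (c1). We have
\[
\hat\Gamma-\Gamma=\frac1n\sum_{i=1}^n(W_i\otimes W_i-\Gamma)-\bar W\otimes\bar W.
\]
The average of centered i.i.d.\ terms has expected squared Hilbert--Schmidt norm at most $E\|W_1\|^4/n$, and $E\|\bar W\|^2=E\|W_1\|^2/n$. Hence $\Delta=O_p(n^{-1/2})$.

Fix $j$. The numbers $w_k=\|\hat P_j\phi_{jk}\|^2$ lie in $[0,1]$ and sum to $K$, so
\[
\sum_{k>K}w_k=\sum_{k\le K}(1-w_k)=K-\tr(P_j\hat P_j)=\tfrac12\|P_j-\hat P_j\|_{\HS}^2.
\]
Therefore
\[
\tr\{\Gamma_j(P_j-\hat P_j)\}=\sum_{k\le K}\lambda_{jk}(1-w_k)-\sum_{k>K}\lambda_{jk}w_k\ge\frac\gamma2\|P_j-\hat P_j\|_{\HS}^2.
\]
The same computation with sample and population exchanged gives $\tr\{\hat\Gamma_j(\hat P_j-P_j)\}\ge0$. Adding the two inequalities and using Cauchy--Schwarz,
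\[
\frac\gamma2\|P_j-\hat P_j\|_{\HS}^2\le\tr\{(\Gamma_j-\hat\Gamma_j)(P_j-\hat P_j)\}\le\Delta\|P_j-\hat P_j\|_{\HS}.
\]
Thus $\delta=\max_j\|P_j-\hat P_j\|\le2\Delta/\gamma$, and (\ref{eqn:rates}) gives both claims. $\Box$\\

\textbf{Proof of Theorem \ref{thm:main}.} By Lemma \ref{lem:1}, $\|T\|^2=\|\hat\Gamma\|=O_p(1)$. A unit vector $f\in\hat V$ has $\|f-Pf\|\le\delta$, so by (\ref{eqn:rho}),
\[
\|Tf\|^2\ge\langle\Gamma Pf,Pf\rangle-2\|\Gamma\|\delta-\Delta\ge\rho(1-\delta^2)-2\|\Gamma\|\delta-\Delta.
\]
Since $\delta$ and $\Delta$ are $o_p(\rho)$, with probability tending to one
\begin{equation}\label{eqn:lower}
\|Tf\|^2\ge\rho\|f\|^2/2\qquad\mbox{for all }f\in\hat V.
\end{equation}
We work on this event. There $Q$ is continuous and coercive on $\hat V$, and so attains its minimum.

We compare $\hat\beta$ with $\beta^*=\hat P\beta\in\hat V$, which satisfies
\[
\|\beta^*-\beta\|\le\delta\|\beta\|+\|P\beta-\beta\|=o_p(\lambda).
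\]
By (\ref{eqn:model}), $y=T\beta+n^{-1/2}(\epsilon-\bar\epsilon\mathbf 1)$, where $\epsilon=(\epsilon_1,\ldots,\epsilon_n)$ and $\mathbf 1=(1,\ldots,1)$. The coordinates of every $Tf$ sum to zero, so $\Pi\mathbf 1=0$ and $z-T\beta^*=\Pi T(\beta-\beta^*)+n^{-1/2}\Pi\epsilon$. As $\Pi$ depends only on the predictors, $E\|\Pi\epsilon\|^2=\sigma^2E\,\tr\,\Pi\le\sigma^2pK$. By (\ref{eqn:rates}) it follows that
\[
\eta:=\|z-T\beta^*\|\le\|T\|\,\|\beta-\beta^*\|+O_p(\sqrt{K/n})=o_p(\lambda).
\]
Now $\beta^*_j=0$ for $j>s$, and $p_\lambda\le M\lambda^2$. Hence $Q(\hat\beta)\le Q(\beta^*)$ gives
\begin{equation}\label{eqn:key}
\|z-T\hat\beta\|^2+\sum_{j=1}^pp_\lambda(\|\hat\beta_j\|)\le\eta^2+sM\lambda^2.
\end{equation}

\textit{Part (a).} Drop the penalties on the left of (\ref{eqn:key}) and apply (\ref{eqn:lower}) to get
\[
\sqrt{\rho/2}\,\|\hat\beta-\beta^*\|\le\|z-T\hat\beta\|+\eta\le2\eta+\sqrt{sM}\,\lambda.
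\]
Thus $\|\hat\beta-\beta\|=O_p(\lambda/\sqrt\rho)+o_p(\lambda)=o_p(1)$.

\textit{Part (b).} By part (a) and $\lambda\to0$, with probability tending to one we have $\|\hat\beta_j\|>a\lambda$ for all $j\le s$, and also $\eta<\lambda$ and $2\|T\|\eta<\lambda$. On this event each of the first $s$ penalties in (\ref{eqn:key}) equals $M\lambda^2$, which leaves
\[
\|z-T\hat\beta\|^2+\sum_{j>s}p_\lambda(\|\hat\beta_j\|)\le\eta^2<\lambda^2=p_\lambda(\lambda).
\]
Hence $\|z-T\hat\beta\|\le\eta$, and $\|\hat\beta_j\|<\lambda$ for every $j>s$. Let $g=(0,\ldots,0,\hat\beta_{s+1},\ldots,\hat\beta_p)\in\hat V$. For $0\le t\le1$, (\ref{eqn:scad}) gives
\[
Q(\hat\beta-tg)=\|z-T\hat\beta+tTg\|^2+sM\lambda^2+(1-t)\lambda\sum_{j>s}\|\hat\beta_j\|.
\]
This is smallest at $t=0$, so its right derivative there is nonnegative. Therefore
\[
\lambda\|g\|\le\lambda\sum_{j>s}\|\hat\beta_j\|\le2\langle z-T\hat\beta,Tg\rangle\le2\|T\|\eta\,\|g\|.
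\]
Since $2\|T\|\eta<\lambda$, we conclude that $g=0$. $\Box$

\end{document}
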